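# Exploration with Private Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which preferences fit the Bayesian bandit model when the modeler cannot see the outcomes of the agent's experiments. The agent is a recursive expected utility maximizer who ranks finite decision trees. We call her Bayesian if her valuations can be approximated by those of agents with exchangeable beliefs, with no bound on the number of outcomes or the range of utility. With two risky arms, arbitrarily correlated, she is Bayesian if and only if she satisfies a private-outcome form of Piermont and Teper's across-arm symmetry. With three or more arms, Bayesians are nowhere dense among symmetric agents, and no algorithm decides whether a symmetric agent with finitely many states is Bayesian. Both results rest on a representation theorem for any finite number of arms: exchangeability requires only that forecasts be martingales and that the agent's possible states of information have a joint distribution.

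Key words: Bandit problems; subjective learning; exchangeability; undecidability.

## 1 Introduction

A consumer who tries a product, or a firm that runs a pilot, learns something that an outside observer usually does not see. The standard account of such behavior is the Bayesian bandit model. Each action, or arm, yields i.i.d. outcomes from an unknown distribution, and the agent has a prior over these distributions that may be correlated across arms.

Can this account be tested? Piermont and Teper (2017) show that it can when outcomes are public. Their condition, *Across-Arm Symmetry* (AA-SYM), requires that reordering a list of action-outcome pairs leave its probability unchanged. For any number of arms, it characterizes the beliefs that come from an exchangeable process. They also suggest combining their framework with the menu-choice approach to unobserved information of Dillenberger et al. (2014). We make this combination for the case in which the unobserved information is the outcome of the experiment itself. We ask three questions. (i) What does exchangeability imply when outcomes are private? (ii) Is symmetry still a complete test? (iii) Where it is not, can it be completed?

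Throughout, the agent evaluates finite decision trees by backward induction, with expected utility and a known discount factor. She is *Bayesian* if any finite list of her valuations can be matched, to any precision, by an agent with exchangeable beliefs over finitely many outcomes. Since the modeler does not see the outcomes, we bound neither their number nor their utilities.

Theorem 1 answers (i). The agent is Bayesian exactly when her payoff forecasts are martingales and her states of information, one for each vector of trial counts, fit on a single probability space. That outcomes are conditionally i.i.d. adds no restriction.

The answer to (ii) depends on the number of risky arms. Two parts of AA-SYM remain observable: trying an arm does not change expected payoffs on average, and the order of two trials does not affect what they teach. With two arms these conditions are sufficient, and they single out a canonical joint distribution (Theorem 2). With three or more arms, Bayesians are nowhere dense among the agents who satisfy them (Theorem 3).

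The answer to (iii) is negative. With three or more arms, no algorithm decides whether a symmetric agent is Bayesian, even when she is given by finitely many states and rational probabilities (Theorem 3). Hence no finite list of conditions of the same form as AA-SYM characterizes Bayesian exploration (Corollary 1). A fixed finite set of valuations can still be tested by linear programming, given a bound on mean payoffs (Proposition 1).

**Private Outcomes and Elicited Learning.** Two examples show the forces at work.

**Example 1.** *A project has mean payoff $\theta\in\{0,1\}$. The agent expects to learn nothing from her first trial and everything from her second.*

This does not look like i.i.d. sampling, but it is a limit of it. Let nature draw a line over a large finite field, with intercept $\theta$ and uniform slope. Each trial displays a random point of the line with nonzero abscissa, and pays $\pm k$ with mean $\theta$. For large $k$ the payoff is almost uninformative. One point says nothing about $\theta$, and two distinct points reveal it.

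**Example 2.** *Three projects share a mean payoff $\theta\in\{0,1\}$, with both values equally likely. The first trial of project $a$ yields a private bit, and repeating it teaches nothing. Once all three projects have been tried, $\theta$ is revealed. If $\theta=0$, the bits are independent and equal 1 with probabilities $\frac13,\frac14,\frac15$. If $\theta=1$, the first bit the agent sees is fair and the second is its opposite.*

This agent applies Bayes' rule along every sequence of trials, and the order of trials never matters. Yet when $\theta=1$ she believes that any two of three bits differ. Her posteriors reveal the bits in that event, so her states of information have no joint distribution. By Theorem 1 she is not Bayesian.

**Organization.** Section 2 describes decision problems and their values. Section 3 describes what the values reveal and gives the representation theorem. Section 4 contains the results for two and three arms, and Section 5 their consequences for testing. Section 6 collects the proofs. Appendix A discusses earlier work.

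## 2 Forecasts and the Value of Decision Problems

Fix a finite set $\mathcal A$ of $K$ arms and a discount factor $\delta\in(0,1)$. *Decision problems* are built from the empty problem $\varnothing$ by finitely many applications of four operations:

- $c+M$: receive $c\in\mathbb R$ utils and face $M$;
- $\alpha M+(1-\alpha)M'$: face $M$ with probability $\alpha$, and $M'$ otherwise;
- $M\vee M'$: choose between $M$ and $M'$;
- $aM$: try arm $a$ now and face $M$ next period.

No problem is contingent on an outcome. What the agent learns matters only through her own later choices.

An *agent* consists of a standard Borel space $Z$ of states, an initial state $z_0$, and, for each arm $a$, a bounded Borel function $p_a$ and a Markov kernel $P_a$ on $Z$. In state $z$ she expects $a$ to pay $p_a(z)$ and to move her state according to $P_a(z,\cdot)$. Write $P_af(z)=\int f(z')P_a(z,dz')$. Her values are given by $V_\varnothing=0$ and

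$$
\begin{aligned}
V_{c+M}&=c+V_M, &\qquad V_{\alpha M+(1-\alpha)M'}&=\alpha V_M+(1-\alpha)V_{M'},\\
V_{M\vee M'}&=\max\{V_M,V_{M'}\}, & V_{aM}&=p_a+\delta P_aV_M .
\end{aligned}\tag{1}
$$

We maintain the form (1) throughout. The modeler observes the numbers $V_M(z_0)$, which are certainty equivalents. Two agents are *equivalent* if these numbers agree. Safe arms need not be counted in $K$, because a sure payoff $c$ followed by $M$ has the value of $c+(\delta M+(1-\delta)\varnothing)$.

A *sampling agent* has a prior over a parameter $\omega$. Given $\omega$, the trials of the arms yield independent signals $s_{a,1},s_{a,2},\dots$ with law $D_a(\omega)$ on a space $S_a$. Arm $a$ has mean payoff $\theta_a(\omega)$, a bounded function. All spaces are standard Borel. After $n_a$ trials of each arm $a$, her state is $h_n=(s_{a,i})_{a\in\mathcal A,\,i\le n_a}$. Her forecast is $p_a(h_n)=\mathbb E[\theta_a\mid h_n]$, and $P_a$ appends a signal drawn from her predictive distribution.

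A sampling agent is *standard* if each $S_a$ is finite and $\theta_a(\omega)=\sum_{x\in S_a}u(x)D_a(\omega)(x)$ for some utility function $u$. A standard agent learns only from the outcomes she consumes. These are the exchangeable agents of Piermont and Teper (2017), in strongly exchangeable form.

**Definition.** *An agent is **Bayesian** if, for every finite set of problems and every $\varepsilon>0$, some standard agent values each of these problems within $\varepsilon$ of her value.*

Thus the Bayesians are the closure of the standard agents in the topology of pointwise convergence of values.

## 3 The Statistical Framework

**Observable Processes.** A *bet* is an expression built from rational constants and the symbols $p_a$ by rational linear combinations, maxima, and the operators $P_a$. The set $\mathcal B$ of bets is countable. Each bet defines a bounded Borel function on the states of each agent. The *type* of a state $z$ is

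$$\tau(z)=(f(z))_{f\in\mathcal B}\in\mathbb R^{\mathcal B}.$$

We write $t(f)$ for the $f$-coordinate of $t\in\mathbb R^{\mathcal B}$.

**Lemma 1.** *(i) For each bet $f$ there are problems $M,M'$ and $r>0$ such that $f=r(V_M-V_{M'})$ for every agent. Two agents are equivalent if and only if their initial types coincide.*

*(ii) For each agent there are Borel kernels $Q_a$ on $\mathbb R^{\mathcal B}$ such that $\tau(z')$ has law $Q_a(\tau(z),\cdot)$ whenever $z'$ has law $P_a(z,\cdot)$.*

Along any sequence $w$ of arms, types therefore form a Markov chain. Denote its law by $\zeta_w$. Each $\zeta_w$ follows a single sequence of trials, so it does not relate what the agent would learn from one sequence to what she would learn from another.

Say that an identity holds *almost everywhere* (a.e.) if it holds with probability one after every finite sequence of trials, including the empty one.

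**Definition.** *An agent satisfies **AA-SYM** if, for all arms $a,b$, not necessarily distinct, and all bets $f$,*

$$P_ap_b=p_b\quad\text{a.e.},\tag{2}$$

$$P_aP_bf=P_bP_af\quad\text{a.e.}\tag{3}$$

Condition (2) says that arm $b$ has the same expected payoff before and after a trial of $a$. Condition (3) says that the agent expects always to be indifferent between $\frac12abM+\frac12baM'$ and $\frac12baM+\frac12abM'$. Both conditions are observable. A bet $f$ vanishes a.e. exactly when every bet $P_{a_1}\cdots P_{a_j}|f|$ vanishes at $z_0$, and by Lemma 1 this is a list of indifferences.

**Joint Processes and Consistency.** Order the count vectors $n\in\mathbb N^{\mathcal A}$ coordinatewise, where $\mathbb N=\{0,1,\dots\}$. Let $e_a$ be the unit vector of arm $a$, and let $|n|=\sum_a n_a$.

**Definition.** *A **joint process** for an agent is a family $(T_n)_{n\in\mathbb N^{\mathcal A}}$ of random elements of $\mathbb R^{\mathcal B}$ such that $T_0=\tau(z_0)$ and, with $\mathcal F_n=\sigma(T_m:m\le n)$,*

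$$\mathbb P(T_{n+e_a}\in\cdot\mid\mathcal F_n)=Q_a(T_n,\cdot)\qquad\text{for all }n\text{ and }a.\tag{4}$$

A joint process has law $\zeta_w$ along the increasing path from $0$ with steps $w$. The definition does not require successive trials to be alike in any way.

**Theorem 1.** *For any finite number of arms, the following are equivalent.*

1. *The agent is Bayesian.*
2. *She is equivalent to a sampling agent.*
3. *She satisfies (2) and has a joint process.*

*Each of these conditions implies AA-SYM.*

*Proof.* In Section 6. ∎

The main step extends Example 1. The whole joint process is placed in the unknown parameter. Each trial returns a random fragment of it, and the fragments collected with counts $n$ reveal exactly $\mathcal F_n$.¹

---
¹ The fragments are shares in the secret-sharing scheme of Shamir (1979).

## 4 Symmetry and the Number of Arms

With public outcomes, Piermont and Teper select a unique representative by making simultaneous outcomes conditionally independent. There is a similar selection here.

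**Definition.** *Let $\mathcal A=\{a,b\}$. A joint process is **counterfactually independent** if, for every $m$, conditional on $T_m$ and $T_{m+e_a+e_b}$, the type $T_{m+e_b}$ is independent of $(T_n: n_a>m_a\text{ or }n_b\le m_b)$.*

In particular, fix the agent's types before and after one trial of each arm. Then what she would believe after trying $b$ first is independent of what she would believe after trying $a$ first.

**Theorem 2.** *Let $K\le2$. An agent is Bayesian if and only if she satisfies AA-SYM. When $K=2$, such an agent has a counterfactually independent joint process, and its law is unique.*

*Proof.* In Section 6. ∎

With two arms the count vectors form a planar grid, and symmetry lets us fill in its squares one at a time. With three arms, the six orders of three trials form a cycle around a cube. Example 2 shows that this cycle need not close. The next theorem shows that the obstructions also extend over arbitrarily many cubes.

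Call an agent *finite* if $Z$ is finite and all the numbers $p_a(z)$ and $P_a(z,z')$ are rational.

**Theorem 3.** *Fix $K\ge3$.*

1. *No algorithm decides, given a finite agent who satisfies AA-SYM, whether she is Bayesian.*
2. *Under pointwise convergence of values, the Bayesians form a closed and nowhere dense subset of the agents who satisfy AA-SYM.*

*Proof.* In Section 6. ∎

For three arms, the count vectors with a fixed total form a triangular piece of the plane. We construct an agent whose types on this piece must color a given periodic map. A random permutation of the colors makes her transition probabilities independent of which coloring is used.² We can therefore write her down without knowing whether a coloring exists.

---
² This device comes from the zero-knowledge proof of three-colorability of Goldreich et al. (1991).

## 5 A Comment on Testing Bayesianism

Let $F(f_1,\dots,f_k)$ be an expression built like a bet, but also containing variables $f_1,\dots,f_k$. The corresponding *axiom scheme* requires that $F(f_1,\dots,f_k)\ge0$ a.e. for all bets $f_1,\dots,f_k$. AA-SYM is a finite list of schemes.

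**Corollary 1.** *The Bayesian agents are characterized by a finite list of axiom schemes if and only if $K\le2$.*

There is also a consequence for bandit theory. Many of its comparisons are proved by interchanging trials and using the martingale property of forecasts. With two arms, these two principles imply every comparison that holds for all priors, outcome sets and utilities.

**Corollary 2.** *Let $K\le2$. If every standard agent weakly prefers $M$ to $M'$, then so does every agent who satisfies AA-SYM. For each $K\ge3$, this fails for some pair $M,M'$.*

A fixed finite data set can be tested for any $K$. Let $\mathcal D$ be a finite set of problems, closed under taking subproblems, with reported values $v_M$. The *depth* of a problem is the largest number of trials on a branch. Let $N$ bound the depths in $\mathcal D$, and fix $C>0$.

A *policy* $\kappa$ selects one branch of each problem $M\vee M'$ in $\mathcal D$. Take an array of policies $(\kappa_n)_{|n|\le N}$ and a vector $\theta\in\{-C,C\}^{\mathcal A}$. For $M$ of depth at most $N-|n|$, define the realized payoff $U_M(n)$ by

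$$U_{aM}(n)=\theta_a+\delta U_M(n+e_a),\qquad U_{M\vee M'}(n)=U_{\kappa_n(M\vee M')}(n),$$

treating $\varnothing$, payments and lotteries as in (1).

**Proposition 1.** *Some sampling agent with all $|\theta_a|\le C$ has the values $(v_M)_{M\in\mathcal D}$ if and only if some law of $((\kappa_n),\theta)$, with $\kappa_0$ deterministic, satisfies $\mathbb E\,U_M(0)=v_M$ for all $M\in\mathcal D$ and*

$$\mathbb E\big[U_{M\vee M'}(n)-U_{M''}(n)\,\big|\,(\kappa_m)_{m\le n}\big]\ge0\qquad\text{for }M''\in\{M,M'\}\tag{5}$$

*whenever $M\vee M'\in\mathcal D$ has depth at most $N-|n|$.*

For each of the finitely many choices of $\kappa_0$, this is a finite system of linear inequalities in the unknown probabilities.

## 6 Proofs

Call $g:\mathbb R^{\mathcal B}\to\mathbb R$ *elementary* if it is built from finitely many coordinates and rational constants by rational linear combinations and maxima, and has compact support in those coordinates. Then $g\circ\tau$ is a bet, which we also denote by $g$.

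Every nonnegative continuous function with compact support on $\mathbb R^k$ is a uniform limit of finite maxima of functions $(c-L\|x-y\|_\infty)^+$ with rational $c$, $y$ and $L>0$. Hence the countably many elementary functions determine probability measures on $\mathbb R^{\mathcal B}$. They also determine weak convergence to a probability measure.

**Proof of Lemma 1.** (i) We have $c=V_{c+\varnothing}-V_\varnothing$ and $p_a=V_{a\varnothing}-V_\varnothing$. Functions of the form $r(V_M-V_{M'})$ are closed under scalar multiples, and lotteries make them closed under sums. If $f=r(V_M-V_{M'})$, then

$$\max\{f,0\}=r(V_{M\vee M'}-V_{M'}),\qquad P_af=\tfrac r\delta(V_{aM}-V_{aM'}).$$

Since $\max\{f,f'\}=f'+\max\{f-f',0\}$, the first claim follows by induction. So equivalent agents have the same initial type. Conversely, $V_M$ is built like a bet but with real coefficients. Rational approximation of the coefficients gives a sequence of bets that converges to $V_M$ for every agent. So the initial type determines all values.

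(ii) For elementary $g$,

$$\int g(\tau(z'))\,P_a(z,dz')=\tau(z)(P_ag).$$

The law of $\tau(z')$ is therefore a continuous function of $\tau(z)\in\tau(Z)$. A continuous map from a subset of a Polish space to a Polish space has a Borel extension to the whole space. Take this extension as $Q_a$. ∎

In a joint process, $T_n\in\tau(Z)$ almost surely, and so (4) gives

$$\mathbb E[T_{n+e_a}(f)\mid\mathcal F_n]=T_n(P_af)\qquad\text{for every bet }f.\tag{6}$$

**Lemma 2.** *Let $W$ be a random element of a standard Borel space. For $m\in\mathbb N^{\mathcal A}\setminus\{0\}$, let $Y_m$ be a Borel function of $W$ with values in a standard Borel space. There are a parameter $\omega=(W,R)$ and signals $s_{a,i}$, independent given $\omega$ with laws $D_a(\omega)$, such that*

$$\mathbb E[X\mid h_n]=\mathbb E[X\mid Y_m,\ 0\ne m\le n]\tag{7}$$

*for every $n$ and every bounded Borel function $X$ of $W$.*

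*Proof.* Encode each $Y_m$ by a Borel injection as a sequence of bits $(\xi_{m,k})_{k\ge1}$. For each $j\ge1$, choose a prime field $\mathbb F_j$ with more than $2^j$ elements. For a *label* $\ell\in\{0,1\}^{\mathbb N}$, let $x_j(\ell)\in\{1,\dots,2^j\}\subset\mathbb F_j$ be one plus the integer written by the first $j$ digits of $\ell$.

Given $W$, do the following independently for each triple $(m,k,j)$. Draw polynomials $\Phi_a^{m,k,j}$ over $\mathbb F_j$, one for each $a$ with $m_a\ge1$, uniformly subject to

$$\deg\Phi_a^{m,k,j}<m_a,\qquad\sum_{a:\,m_a\ge1}\Phi_a^{m,k,j}(0)=\xi_{m,k}.$$

Let $R$ be the collection of these polynomials. A trial of $a$ draws a fresh label $\ell$ of independent fair digits. The signal consists of $\ell$ and all the values $\Phi_a^{m,k,j}(x_j(\ell))$. Given $\omega$, the signals are independent, and those of one arm have a common law.

Suppose $m\le n$. The labels in $h_n$ are almost surely distinct, so their points $x_j(\ell)$ are distinct for large $j$. Interpolation then recovers each $\Phi_a^{m,k,j}$, and hence $\xi_{m,k}$. So $Y_m$ is almost surely a function of $h_n$.

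Suppose instead that $n_b<m_b$ for some $b$. Fix $k$, $j$ and the labels $\ell_{a,i}$, and put

$$\Psi(x)=\prod_{i\le n_b}\Big(1-\frac{x}{x_j(\ell_{b,i})}\Big).$$

Then $\deg\Psi<m_b$ and $\Psi(0)=1$, and $\Psi$ vanishes wherever $\Phi_b^{m,k,j}$ has been evaluated. Adding $\Psi$ to $\Phi_b^{m,k,j}$ is a bijection from the tuples of polynomials that encode 0 to those that encode 1. It changes none of the values in $h_n$. So the law of the values seen for $(m,k,j)$ does not depend on $W$.

Different triples are independent given $W$ and the labels. Hence the conditional law of $h_n$ given $W$ depends only on $(Y_m)_{0\ne m\le n}$. Since $h_n$ also determines these variables, (7) follows. ∎

**Proof of Theorem 1.** First consider a sampling agent, and draw $\omega$ and all her signals. The state $h_n$ determines $h_m$ for $m\le n$, so $T_n=\tau(h_n)$ is a joint process. Iterated expectations give (2). Both sides of (3) equal $\mathbb E[f(h_{n+e_a+e_b})\mid h_n]$. So she satisfies AA-SYM.

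[1 ⇒ 3.] By Lemma 1 and the countability of $\mathcal B$, there are standard agents whose initial types $t^k$ converge to $t=\tau(z_0)$. AA-SYM says that certain coordinates of the initial type vanish, so it passes to the limit.

Let $(T_n^k)$ be a joint process for the $k$th agent. If the sequence $a_1,\dots,a_j$ has counts $n$ and $g$ is elementary, then

$$\mathbb E\,g(T_n^k)=t^k(P_{a_1}\cdots P_{a_j}g)\longrightarrow t(P_{a_1}\cdots P_{a_j}g).$$

So $T_n^k$ converges in law to the given agent's type after these trials. The arrays $(T_n^k)_n$ are therefore tight in the product topology. Let $(T_n)$ be a limit in law along a subsequence. Then $T_0=t$, and $T_n\in\tau(Z)$ almost surely.

Let $g$ be elementary with $|g|\le C$, and let $G$ be a bounded continuous function of the types at $m\le n$. Write $[\cdot]_C$ for truncation to $[-C,C]$. Truncation does not alter the $P_ag$-coordinate of any type, so

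$$\mathbb E\Big[G\big((T_m^k)_{m\le n}\big)\Big(g(T^k_{n+e_a})-[T_n^k(P_ag)]_C\Big)\Big]=0 .$$

The integrand is bounded and continuous, so the identity also holds for $(T_n)$. Thus

$$\mathbb E[g(T_{n+e_a})\mid\mathcal F_n]=T_n(P_ag)=\int g\,dQ_a(T_n,\cdot)$$

for all elementary $g$, which gives (4).

[3 ⇒ 2.] By (2) and (6), $T_n(p_a)$ is a bounded martingale indexed by $\mathbb N^{\mathcal A}$. Let $\theta_a$ be its limit along $n=(k,\dots,k)$. Then $\mathbb E[\theta_a\mid\mathcal F_n]=T_n(p_a)$ for all $n$. Apply Lemma 2 with $W=(T_n)_n$ and $Y_m=T_m$. Consider the resulting sampling agent, with mean payoffs $\theta_a$.

We claim that $f(h_n)=T_n(f)$ almost surely, for every bet $f$ and every $n$. For $f=p_a$ this follows from (7). The claim holds for constants, and it is preserved by linear combinations and maxima. If it holds for $f$, then (7) and (6) give

$$(P_af)(h_n)=\mathbb E[T_{n+e_a}(f)\mid h_n]=\mathbb E[T_{n+e_a}(f)\mid\mathcal F_n]=T_n(P_af).$$

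This proves the claim. At $n=0$ it says that the two agents have the same initial type.

[2 ⇒ 1.] Take a sampling agent with $|\theta_a|\le C$. Choose increasingly fine finite partitions of each $S_a$ that generate its Borel sets. For $k>C$, define a standard agent with the same prior on $\omega$ as follows. An outcome of arm $a$ consists of the cell of the $k$th partition containing the signal, and a sign $y\in\{-1,1\}$. Given $\omega$, the sign is independent of the signal and has mean $\theta_a/k$. The outcome has utility $ky$, so its mean utility is $\theta_a$.

Let $\mathbb P$ be the original law of $\omega$ and the signals, extended by independent fair signs. Let $h_n^k$ be the list of cells and signs up to counts $n$. On $\omega$ and the data up to any fixed counts, the $k$th agent's law has density $\prod_{a,i}(1+y_{a,i}\theta_a/k)$ with respect to $\mathbb P$. This density tends to 1 uniformly. Her values for a fixed problem are bounded uniformly in $k$, because $|\theta_a|\le C$. Therefore

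$$V^k_{aM}(h_n^k)=\mathbb E\big[\theta_a+\delta V_M^k(h^k_{n+e_a})\,\big|\,h_n^k\big]+o(1),\tag{8}$$

where the expectation is under $\mathbb P$ and the error is uniform.

Let $X$ be a bounded function of $\omega$ and the original signals. Martingale convergence and the independence of the signs give $\mathbb E[X\mid h_n^k]\to\mathbb E[X\mid h_n]$ in $L^1(\mathbb P)$. By (8) and induction on $M$, it follows that $V_M^k(h_n^k)\to V_M(h_n)$ in $L^1(\mathbb P)$ for every $n$. Taking $n=0$ completes the proof. ∎

**Proof of Theorem 2.** Necessity is part of Theorem 1. For sufficiency we construct a joint process. If $K=1$, the Markov chain of types is one. So let $\mathcal A=\{a,b\}$, and write sites as $(n_a,n_b)$.

[Step 1: One square.] Apply (3) to elementary functions. After any sequence of trials, the two-step kernels $Q_aQ_b$ and $Q_bQ_a$ agree at almost every type. By adjacent swaps, the law of the type after a sequence depends only on its counts $m$. The joint law of the types at $m$ and $m+e_a+e_b$ is then the same for both orders. Let $H_m^a$ be a regular conditional law of the intermediate type, given these two endpoints, when $a$ comes first. Define $H_m^b$ likewise.

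[Step 2: One rectangle.] Fix $n$ and an increasing lattice path $\gamma$ from $0$ to $n$. Define a law $\Lambda_\gamma$ on arrays indexed by the rectangle $[0,n]$ as follows.

- Draw the types on $\gamma$ from $\zeta_\gamma$.
- A site above $\gamma$ has the form $m+e_b$ for a unit square with lowest corner $m$. Draw its type from $H_m^b$, given the types at its *parents* $m$ and $m+e_a+e_b$.
- A site below $\gamma$ has the form $m+e_a$. Draw its type from $H_m^a$, given the types at its parents $m$ and $m+e_a+e_b$.

Each draw uses fresh randomness. The parents of a site $(i,j)$ above $\gamma$ lie on or above $\gamma$ and have a smaller value of $j-i$. The symmetric statement holds below $\gamma$. So the recursion is well defined, and its law does not depend on the order of the draws.

Suppose $\gamma$ and $\gamma'$ differ only in that one visits $m+e_a$ and the other $m+e_b$. By Step 1, the types on $\gamma\cap\gamma'$ have the same law under $\zeta_\gamma$ and $\zeta_{\gamma'}$. Condition on these types. By the Markov property, under both $\Lambda_\gamma$ and $\Lambda_{\gamma'}$ the two corner types are independent, with laws $H_m^a$ and $H_m^b$. Every other site lies on the same side of both paths and is drawn by the same rule. Hence $\Lambda_\gamma=\Lambda_{\gamma'}$. Such moves connect all paths from $0$ to $n$, so we obtain a single law $\Lambda^n$.

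[Step 3: The whole grid.] For $m\le n$, choose $\gamma$ through $m$. The recipe restricted to $[0,m]$ is the recipe for $\Lambda^m$, so the laws $\Lambda^n$ are consistent. By Kolmogorov's theorem they extend to $\mathbb N^2$.

Now let $\gamma$ continue from $m$ to $m+e_a$. The types in $[0,m]$ are generated from the part of $\gamma$ up to $m$ and independent randomness. Given them, $T_{m+e_a}$ therefore has law $Q_a(T_m,\cdot)$. The same holds for $b$, which proves (4).

[Step 4: Counterfactual independence.] Given $m$ and a large $n$, use the path

$$(0,0)\to(0,m_b)\to(m_a+1,m_b)\to(m_a+1,n_b)\to n .$$

The sites $(i,j)$ on or below it are exactly those with $i>m_a$ or $j\le m_b$. Given its parents, the type at $m+e_b$ is drawn independently of the types at all these sites. Letting $n$ grow shows that the process is counterfactually independent.

Conversely, take any counterfactually independent joint process. Its law on the bottom and right edges of $[0,n]$ is fixed by (4). Add the remaining sites row by row from the bottom, and from right to left within a row. When $m+e_b$ is added, the earlier sites include its parents, and all of them satisfy $i>m_a$ or $j\le m_b$. Its conditional law given the earlier sites is therefore $H_m^b$. This determines the law on $[0,n]$. ∎

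For Theorem 3, a *pattern* of period $q$ labels each edge of the grid $\mathbb Z^2$ as *equal*, *different* or *free*, invariantly under translations by $q\mathbb Z^2$. It is *colorable* if some map $\mathbb Z^2\to\{1,2,3\}$ respects all the equal and different edges. The next lemma is a variant of the undecidability of coloring doubly periodic graphs (Burr, 1984).

**Lemma 3.** *No algorithm decides whether a pattern is colorable.*

*Proof.* We use three known facts.

(a) No algorithm decides whether a finite set of Wang tiles tiles the plane (Berger, 1966).

(b) Fix a triangle whose vertices name the colors true, false and neutral. There is a finite *clause gadget* attached to this triangle and to three input vertices. A true/false coloring of the inputs extends to a proper three-coloring of the gadget exactly when some input is true (Garey et al., 1976).

(c) There is a finite plane *crossover gadget* with vertices $u,v,u',v'$ in this order on its outer face. A coloring of these four vertices extends to a proper three-coloring exactly when $u$ matches $u'$ and $v$ matches $v'$ (Garey et al., 1976).

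Given Wang tiles, introduce a Boolean variable for each cell and tile. Require that each cell have some tile, and that no two adjacent cells have mismatched tiles. With finitely many auxiliary variables per cell, this is a doubly periodic system of three-literal clauses. It is satisfiable exactly when a tiling exists.

Give each cell a triangle as in (b), and join corresponding vertices of neighboring triangles by equal edges. Represent each variable and its negation by two adjacent vertices, both adjacent to the neutral vertex of their cell. Attach a clause gadget for each clause. All edges other than those between neighboring triangles are labeled different. This doubly periodic labeled graph is colorable exactly when a tiling exists.

Draw the graph periodically in general position, with finitely many crossings per period, and replace each crossing by the gadget (c). A crossed edge is cut into pieces. One piece keeps its label and the others are labeled equal. The result is a doubly periodic plane graph, and colorability is unchanged.

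Finally, trace this drawing periodically on a sufficiently fine grid. Each vertex becomes a connected set of grid points joined by equal edges. The edges become disjoint grid paths, on each of which one edge carries the original label and the rest are equal. All remaining grid edges are free. Every step is effective, so the lemma follows from (a). ∎

**Proof of Theorem 3.** We construct from each pattern a finite agent who satisfies AA-SYM and is Bayesian exactly when the pattern is colorable. It suffices to take $\mathcal A=\{1,2,3\}$. For larger $K$, make the other arms copies of arm 3. A joint process for three arms then gives one for $K$ arms by evaluation at $(n_1,n_2,n_3+\dots+n_K)$, and the converse follows by restriction.

[Step 1: Spreading out the pattern.] Let each $u\in\mathbb Z^2$ *own* the site $3u$. For each non-free edge $\{u,u+e\}$, let $u$ own $3u+e$ and let $u+e$ own $3u+2e$. Other sites are unowned. Put $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(0,0)$. The *triangle at* $x$ is $(x-d_1,x-d_2,x-d_3)$.

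Two sites of a triangle differ by at most one in each coordinate. If they have different owners, they must be the two inner sites of a non-free edge. Each inner site has only one such partner, so a triangle has at most two owners.

Call a coloring of the owned sites of a triangle *admissible* if sites with the same owner have the same color, and sites with different owners obey the label of their edge. We use two properties.

- The admissible colorings of a triangle form a single orbit under permutations of the three colors.
- The pattern is colorable exactly when the owned sites have a coloring that is admissible on every triangle. This holds because any two adjacent sites lie in a common triangle.

[Step 2: The agent.] A *mark* is a pair $(x\bmod 3q,\,c)$, where $c\in\{1,2,3\}$ if $x$ is owned and $c=0$ otherwise. Choose $x$ uniformly modulo $3q$, and choose an admissible coloring of the triangle at $x$ uniformly. Let $\mu_1$ be the law of the resulting triple of marks $\mathbf v=(v_1,v_2,v_3)$. Its three marginals equal the same full-support law $\nu_1$, under which the position is uniform and an owned site has a uniform color.

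Choose a rational full-support law $\nu_0$ on marks, and set $\mu_0=\nu_0^{\otimes3}$. We require that the numbers

$$1,\qquad\frac{\nu_0(v)}{\nu_1(v)}\ \ (v\text{ a mark}),\qquad\frac{\mu_0(\mathbf v)}{\mu_1(\mathbf v)}\ \ (\mathbf v\in\operatorname{supp}\mu_1)\tag{9}$$

be pairwise distinct. Such a $\nu_0$ exists. The set of positions in a triple from $\operatorname{supp}\mu_1$ determines $x$ modulo $3q$, so no two of these triples are rearrangements of each other. The numbers (9) are thus positive multiples of distinct monomials in $\nu_0$. Distinct monomials are not proportional on the simplex, so only a proper algebraic subset is excluded. A suitable $\nu_0$ can be found by search.

Let $\theta$ be a fair bit, and let $\mathbf v$ have law $\mu_\theta$ given $\theta$. The law of $(\theta,v_a)$ does not depend on $a$. Put $\bar\nu=\frac12(\nu_0+\nu_1)$ and $\bar\mu=\frac12(\mu_0+\mu_1)$.

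The agent's states are an initial state $*$, the marks, the triples of marks, and two absorbing states $0$ and $1$. A trial of arm $a$ acts as follows.

- From $*$, she stays with probability $\frac12$. Otherwise she moves to a mark drawn from $\bar\nu$.
- From a mark $v$, she moves to a triple drawn from the law of $\mathbf v$ given $v_a=v$.
- From a triple, she moves to $0$ or $1$ according to the law of $\theta$ given that triple.

Every arm has the same forecast $p$, the posterior probability that $\theta=1$:

$$p(*)=\tfrac12,\qquad p(v)=\frac{\nu_1(v)}{2\bar\nu(v)},\qquad p(\mathbf v)=\frac{\mu_1(\mathbf v)}{2\bar\mu(\mathbf v)},\qquad p(0)=0,\qquad p(1)=1.$$

Then $P_ap=p$. Any two trials lead from $*$ to the mixture of $*$, $\bar\nu$ and $\bar\mu$ with weights $\frac14,\frac14,\frac12$. From any other state $z$, any two trials lead to $1$ with probability $p(z)$ and to $0$ otherwise. So the agent satisfies AA-SYM. By (9), a positive forecast determines the state. A zero forecast stays zero.

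[Step 3: A coloring gives a joint process.] Let $c$ be a coloring that is admissible on every triangle, extended by $0$ on unowned sites. Draw $\theta$, and then a field of marks $(v(x))_{x\in\mathbb Z^2}$. If $\theta=0$, the marks are i.i.d. with law $\nu_0$. If $\theta=1$, put

$$v(x)=\big(x+J\bmod 3q,\ \rho(c(x+J))\big).$$

Here $J$ is uniform on $\{0,\dots,3q-1\}^2$, and $\rho$ is an independent uniform permutation of $\{1,2,3\}$, with $\rho(0)=0$. By the single-orbit property, the marks on each triangle have law $\mu_\theta$ given $\theta$.

Draw $L\ge1$ independently, with $\mathbb P(L=l)=2^{-l}$. Put $x(n)=(n_1,n_2)$, so that $x(n+e_a)=x(n)+d_a$. Define

$$Z_n=\begin{cases}*&\text{if }|n|<L,\\ v(x(n))&\text{if }|n|=L,\\ \big(v(x(n)-d_a)\big)_{a=1,2,3}&\text{if }|n|=L+1,\\ \theta&\text{if }|n|\ge L+2.\end{cases}$$

Consider what $(Z_m)_{m\le n}$ reveals. If $Z_n=*$, it reveals only that $L>|n|$. If $Z_n$ is a mark, it reveals only $L$ and that mark, and $Z_{n+e_a}$ is the triple on the triangle whose $a$th site is $x(n)$. If $Z_n$ is a triple, it reveals only $L$ and that triple, because the marks at the sites $n-e_a$ are its entries. If $Z_n=\theta$, the state no longer changes. In each case $Z_{n+e_a}$ has conditional law $P_a(Z_n,\cdot)$. Hence $\tau(Z_n)$ is a joint process, and the agent is Bayesian by Theorem 1.

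[Step 4: A joint process gives a coloring.] We prove a slightly stronger claim. Suppose that some array of random numbers $(\varphi_n)$ has, along every increasing path from $0$, the law of the agent's forecasts along that path. Then the pattern is colorable. A joint process supplies such an array through $\varphi_n=T_n(p_1)$.

Fix $N\ge1$ and put $n^*=(N+1,N+1,N+1)$. With positive probability, $\varphi_{(0,0,N)}$ is the forecast of a mark and $\varphi_{n^*}=1$. There are finitely many paths from $0$ to $n^*$. We may therefore choose a realization in this event for which the forecast sequence along each of these paths has positive probability.

Since zero forecasts stay zero, $\varphi_n>0$ for all $n\le n^*$. So each $\varphi_n$ determines a state $Z_n$, and $P_a(Z_n,Z_{n+e_a})>0$ on every edge of $[0,n^*]$. A mark at $n$ forces a triple at each $n+e_a$. A triple at $n$ forces a mark at $n-e_a$ whenever $n_a\ge1$, and this mark is its $a$th entry.

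The graph joining the levels $|n|=N$ and $|n|=N+1$ is connected, and $Z_{(0,0,N)}$ is a mark. Hence all states on level $N$ are marks. All states on level $N+1$ are triples, and they lie in $\operatorname{supp}\mu_1$ because their forecasts are positive.

We obtain marks on the region $\{x\in\mathbb N^2:x_1+x_2\le N\}$ such that every triangle inside it carries a triple from $\operatorname{supp}\mu_1$. On the square $\{1,\dots,\lfloor N/2\rfloor\}^2$, the position recorded at $x$ is therefore $x+J$ modulo $3q$ for a single $J$. The recorded colors are admissible on every triangle of the translated square. So arbitrarily large squares have admissible colorings. By periodicity and compactness, the whole plane has one.

Steps 2–4 and Lemma 3 prove part 1.

[Step 5: Nowhere density.] The Bayesians are the closure of the standard agents. It therefore suffices to approximate each standard agent by non-Bayesian agents who satisfy AA-SYM.

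Fix an uncolorable pattern, such as one containing a unit square with three equal edges and one different edge. Let $E$ be its agent from Step 2, with forecast $p$. Given a standard agent and $N\ge2$, modify her as follows. Her first $N-1$ trials are unchanged. Her $N$th trial, of any arm, reveals the vector $\vartheta=(\theta_a(\omega))_a$ and puts her in the state $(\vartheta,*)$. From then on, the second component $y$ of her state moves as it does for $E$. Her forecast for arm $a$ is $\vartheta_a+p(y)-\frac12$.

Her forecasts are martingales. Condition (3) is inherited from the two original agents, except after $N-2$ and $N-1$ trials. After $N-2$ trials, either order leads to $(\vartheta,*)$ with $\vartheta$ drawn from her posterior. After $N-1$ trials, the two orders agree because the transition of $E$ from $*$ is the same for every arm. So she satisfies AA-SYM.

Suppose she had a joint process, and fix $m$ with $|m|=N$. Then

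$$\varphi_n=T_{m+n}(p_1)-T_m(p_1)+\tfrac12$$

would be an array for $E$ as in Step 4, which is impossible. So she is not Bayesian. She agrees with the standard agent on all problems of depth less than $N$. Letting $N\to\infty$ proves part 2. ∎

**Proof of Corollary 1.** For $K\le2$, apply Theorem 2. For $K\ge3$, by Theorem 3 it suffices to show that each scheme is decidable for finite agents.

The bets of a finite agent form a rational vector lattice that contains the constants and separates her finitely many types. They are therefore exactly the rational-valued functions of the type. Consequently, the partition of $Z$ into types is the coarsest partition with the following property: each $p_a$, and each probability $P_a(\cdot,B)$ of moving into a cell $B$, is constant on cells. This partition can be computed by successive refinement. The set of reachable states can also be computed.

A scheme thus asserts that finitely many explicit rational piecewise linear functions, of finitely many rational variables, are everywhere nonnegative. This is decided by finitely many linear programs. ∎

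**Proof of Corollary 2.** Weak inequalities pass to limits, so the first claim follows from Theorem 2. For $K\ge3$, take the finite agent $E$ of Step 5, with initial type $t$. The proof of [1 ⇒ 3] in Theorem 1 shows that $t$ is not a limit of initial types of standard agents. So there are bets $f_1,\dots,f_k$ and a rational $\varepsilon>0$ such that the bet

$$f=\max_i|f_i-t(f_i)|-\varepsilon$$

is nonnegative at the initial state of every standard agent. For $E$ it equals $-\varepsilon$. Lemma 1 turns $f$ into the required pair of problems. ∎

**Proof of Proposition 1.** Given a sampling agent, let $\kappa_n$ select an optimal branch of each choice at $h_n$, with a fixed rule for ties. Replace her mean payoffs by a random vector in $\{-C,C\}^{\mathcal A}$ that has the same conditional mean given $\omega$ and all the signals. Induction on $M$ gives $\mathbb E[U_M(n)\mid h_n]=V_M(h_n)$. At $n=0$ this gives the reported values. It also gives (5), because $(\kappa_m)_{m\le n}$ is a function of $h_n$.

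Conversely, given such a law, apply Lemma 2 with $W=((\kappa_n),\theta)$ and $Y_m=\kappa_m$, taking $Y_m$ constant for $|m|>N$. We claim that the resulting sampling agent satisfies

$$V_M(h_n)=\mathbb E[U_M(n)\mid(\kappa_m)_{m\le n}]$$

whenever $U_M(n)$ is defined. Argue by induction on $M$. Payments and lotteries are immediate, and the step for $aM$ follows from (7). For $M\vee M'$, the right side equals the conditional expectation for one of the two branches, and by (5) it is at least as large as both. This proves the claim. Taking $n=0$ completes the proof. ∎

## A Further Discussion

**Related Literature.** The closest work is Piermont and Teper (2017), from which we take the question, the symmetry condition and the benchmark class of agents. Hyogo (2007), Piermont et al. (2016), Cooke (2017) and Dillenberger et al. (2023) use menus to identify unobserved information that depends on the agent's actions. Frick et al. (2019) express Bayesian learning as a martingale property of utilities, which corresponds to (2). Chen and Urgun (2026) derive bandit models from preferences over schedules. Our question is whether unobserved learning could have come from repeated sampling of fixed, correlated arms. Our types are a controlled version of the adapted distributions of Hoover and Keisler (1984).

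Brooks et al. (2022) ask when belief distributions that are ordered by informativeness can be generated by correspondingly nested signals. They show that this is always possible exactly when the diagram of the order is a forest. Our two-armed grid has cycles. Theorem 2 holds nonetheless because preferences reveal the transitions between types, and AA-SYM makes these transitions agree around each square. The three bits of Example 2 are the classical example of consistent marginals with no joint law; see Vorob'ev (1962).

The contrast between two and three has a precedent in operator theory. Two commuting contractions have a commuting unitary dilation (Andô, 1963), and three need not (Parrott, 1970). Shalit and Skeide (2010) give related examples for completely positive maps. Goldstein et al. (2017) discuss undecidability of translation-invariant extension problems on lattices. The proof of Theorem 3 passes through an extension problem of that kind, with the local law given by explicit rational numbers.

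**What the Modeler Knows about Outcomes.** The implication from 2 to 1 in Theorem 1 uses standard agents with increasingly many outcomes and increasingly noisy payoffs, although their mean payoffs stay bounded. The exact representation in condition 2 allows a continuum of signals and does not require the agent to observe her realized payoff. A modeler who knows a bound on the number of outcomes, or on their utilities, is testing a narrower hypothesis. Theorem 2 does not characterize that hypothesis.
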